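# Policy search by reversed noise: exact local optima in smoothed polynomial time

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy Search by Dynamic Programming (PSDP) needs a baseline distribution. When none is available, it can be iterated on its own output. We show that this iteration can take exponentially many sweeps, even after an inverse-polynomial random perturbation of the rewards. We then give a modification that, with high probability, reaches an exact fixed point in polynomially many sweeps. The guarantee holds in every finite POMDP with perturbed time-dependent rewards whose nonzero observation probabilities are at least inverse polynomial.

The method applies to any local search problem with randomly perturbed linear weights, bounded and well-separated features, and an efficient improvement step. The perturbations may be Gaussian or uniform with unknown centers, or have arbitrary bounded densities on $[-1,1]$ that the algorithm knows. In these models we obtain smoothed polynomial-time algorithms for local Max-Cut on arbitrary graphs and for pure Nash equilibria of explicitly given congestion games.

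## 1 Introduction

Policy search is usually local search, and little is known about how long local search takes to finish. Bagnell, Kakade, Ng and Schneider [3] avoided this difficulty by assuming a baseline distribution that describes where a good policy goes. Given one, their PSDP algorithm finishes in a single backward sweep. Their experiments also iterate the sweep, each time using the state distribution of the previous policy as the baseline (see also [20]). This never hurts performance, but it is a local search again.

It is easy to stop once the improvements become small. The policy obtained may then lie on a long plateau, far from any local optimum. Finding an exact local optimum is a basic problem well beyond reinforcement learning. For Max-Cut it is PLS-complete [18]. Even when the weights are randomly perturbed, as in smoothed analysis [19], the best bound we know of for general graphs is quasi-polynomial [7].

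In this paper we give one algorithm that solves smoothed local search problems in polynomially many improvement steps, provided their features are bounded and well separated. It walks randomly away from the given weights and then retraces the walk, making one improvement step at each point. Section 2 states the assumptions, and Section 3 proves the guarantee. Section 4 applies the method to PSDP, to cuts and games, and to smooth policy classes. Section 5 shows that unmodified iterated PSDP takes exponential time on instances covered by our guarantee.

All our guarantees concern local optima. They are for a new algorithm, and they do not settle whether every improving sequence for smoothed Max-Cut is short.

## 2 Preliminaries

A *local search problem* consists of a finite set $X$ of solutions, a set of neighbors for each solution, and an objective to be maximized,
$$F_w(x)=f(x)+\langle w,\Phi(x)\rangle .$$
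Here $w\in\mathbb R^d$ is the vector of weights, $\Phi(x)\in\mathbb R^d$ is a feature vector, and $f$ is arbitrary. In policy search, $x$ is a policy, $w$ is a table of rewards, and $\Phi(x)$ records how often each reward is collected.

Two solutions are *equivalent* if they have the same $f$ and the same $\Phi$. We use parameters $0<\eta\le1\le B$ such that:

- $|f(x)-f(y)|\le B$ and $\|\Phi(x)-\Phi(y)\|_\infty\le B$ for all $x,y$;
- $\|\Phi(x)-\Phi(y)\|_2\ge\eta$ whenever $y$ is an inequivalent neighbor of $x$.

We say that $x$ has *margin* $\gamma>0$ at $w$ if $F_w(y)\le F_w(x)-\gamma$ for every inequivalent neighbor $y$. Such an $x$ is an exact local optimum.

A *$\gamma$-step* is a procedure $\mathrm{Step}(w,x)$, depending only on its arguments and on private coins, that returns a solution $x'$ with two properties:

- $F_w(x')\ge F_w(x)$;
- if some neighbor improves on $x$ by at least $\gamma$, then $F_w(x')\ge F_w(x)+\gamma/2$.

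Choosing the best of $x$ and its neighbors is a $\gamma$-step for every $\gamma$.

The problem and a starting solution $x_0$ are fixed first. Then $w$ is drawn from one of two models, each with a parameter $\phi\ge1$.

**(S) Shift-stable weights.** We have $\mathrm E[w_i^2]\le4$ for every $i$. For every $h\in\mathbb R^d$, the laws of $w$ and $w+h$ differ by at most $\phi\|h\|_1$ on every event. The algorithm knows only $\phi$.

**(D) Known bounded densities.** The coordinates of $w$ are independent, with densities $\psi_i\le\phi$ supported on $[-1,1]$. The algorithm can evaluate the $\psi_i$.

Independent unimodal densities bounded by $\phi$ satisfy the shift condition. Indeed, such a density has total variation at most $2\phi$, so $\frac12\int|\psi(u)-\psi(u-h)|\,du\le\phi|h|$. Thus (S) covers unknown adversarial weights in $[-1,1]$ plus independent Gaussian noise of standard deviation $1/\phi$, or plus centered uniform noise of width $1/\phi$.

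We count real arithmetic operations and Gaussian samples at unit cost.

## 3 The Search Algorithm

The algorithm uses a random *move* of size $\sigma$ on weight vectors.

- In model (S), a move adds an independent $N(0,\sigma^2)$ variable to each coordinate.
- In model (D), coordinate $i$, with current value $u$, receives such an increment with probability $1/(1+4d\,\psi_i(u))$. Otherwise it stays fixed. The coordinates move independently.

**Algorithm 1 (Reversed-noise search)** *Given $w$, $x_0$, $M$, $\sigma$ and a $\gamma$-step:*

> *Draw $m$ uniformly from $\{0,\dots,M-1\}$ and set $w^m=w$.*
>
> *for $j=m,\dots,1$: obtain $w^{j-1}$ from $w^j$ by a move.*
>
> *for $j=1,\dots,m$: set $x_j=\mathrm{Step}(w^j,x_{j-1})$.*
>
> *Output $x_m$.*

To see why this works, suppose that the weights performed a random walk forward in time, with total scale $\rho=\sigma\sqrt M$. The walk is a fair game, so the total expected improvement made by the steps is bounded independently of $M$. Whenever the current solution has a near-tie, the next move has a good chance of creating an improvement of order $\sigma=\rho/\sqrt M$. Near-ties can therefore occur at only $O(\sqrt M)$ of the $M$ times. Generating the walk backward places the instance we want to solve at a typical time.

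Perturbing the data during local search is an old heuristic [6]. The closest analytical idea we know is that of Devroye, Lugosi and Neu [9], who show that the global leader in online prediction rarely changes under random-walk perturbations. Beier and Vöcking [4] obtain smoothed algorithms from the gap below the global optimum. Here we need a gap at whichever local optimum the search reaches.

**Theorem 1 (Performance guarantee)** *Consider a local search problem with parameters $B,\eta$ and weights drawn from model (S) or (D). For every $\delta\in(0,1)$ there are explicit $M,\sigma,\gamma$ such that Algorithm 1 returns a solution with margin $\gamma$ at $w$ with probability at least $1-\delta$. The probability is over $w$ and the algorithm's coins. The number of steps is less than*
$$M=O\!\left(\frac{B^2\phi^2d^4}{\eta^2\delta^4}\right)\ \text{in (S)},\qquad M=O\!\left(\frac{B^2\phi^2d^6}{\eta^2\delta^3}\right)\ \text{in (D)},$$
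*and $1/\gamma$ is polynomial in $B,\phi,d,1/\eta,1/\delta$.*

The bounds do not depend on the number of solutions or on the size of the neighborhoods.

**Proof.** We first analyze a forward process, and then compare the algorithm with it.

*The forward process.* Let $w^0,\dots,w^M$ be a martingale, independent of the coins of Step, with $\mathrm E\|w^M\|_1\le3d$. Suppose that for every $\Delta$ with $\|\Delta\|_2\ge\eta$,
$$\Pr\big(\langle w^{j+1}-w^j,\Delta\rangle\ge2\gamma\ \big|\ w^0,\dots,w^j\big)\ge q. \tag{1}$$
Let $x_j=\mathrm{Step}(w^j,x_{j-1})$, and define
$$G_j=F_{w^j}(x_j)-F_{w^j}(x_{j-1})\ge0,\qquad D_j=F_{w^j}(x_j)-F_{w^j}(x_0).$$
Then
$$D_{j+1}-D_j=G_{j+1}+\langle w^{j+1}-w^j,\ \Phi(x_j)-\Phi(x_0)\rangle .$$
The last term has mean zero, because $x_j$ is chosen before the increment. Summing over $j$ gives
$$\sum_{j=1}^M\mathrm E[G_j]=\mathrm E[D_M]\le B\big(1+\mathrm E\|w^M\|_1\big)\le4Bd. \tag{2}$$

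Call time $j$ *bad* if $x_j$ does not have margin $\gamma$ at $w^j$. At a bad time there is an inequivalent neighbor $y$, determined by the past, with $F_{w^j}(y)-F_{w^j}(x_j)>-\gamma$. Apply (1) to $\Delta=\Phi(y)-\Phi(x_j)$. With conditional probability at least $q$, the neighbor $y$ improves on $x_j$ by more than $\gamma$ at $w^{j+1}$. In that case $G_{j+1}\ge\gamma/2$. Hence $\mathrm E[G_{j+1}]\ge\frac{q\gamma}2\Pr(j\text{ is bad})$, and (2) yields
$$\frac1M\sum_{j=0}^{M-1}\Pr(j\text{ is bad})\le\frac{8Bd}{q\gamma M}. \tag{3}$$

*Reversal in model (S).* Set
$$\rho=\frac{\delta}{2\phi d},\qquad\sigma=\frac{\rho}{\sqrt M},\qquad\gamma=\eta\sigma .$$
Consider the forward process that starts from the law of $w$ and makes Gaussian moves. It is a martingale with $\mathrm E|w^M_i|\le2+\rho\le3$. It satisfies (1) with $q=1/50$, since a standard normal exceeds $2$ with probability greater than $1/50$.

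Condition on $m$. The increments $w^j-w^{j-1}$, for $j\le m$, have the same joint law in the algorithm and in the forward process. Condition on them too, and let $h$ be their sum. In the forward process $w^0$ has the law of $w$, whereas in the algorithm it has the law of $w-h$. The two path laws therefore differ on any event by at most
$$\phi\,\mathrm E\|h\|_1\le\phi d\rho=\delta/2. \tag{4}$$
By (3) and (4), the failure probability is at most
$$\frac\delta2+\frac{400Bd}{\eta\rho\sqrt M}.$$
This is at most $\delta$ when $\sqrt M\ge1600B\phi d^2/(\eta\delta^2)$.

*Reversal in model (D).* Set
$$\rho=\sqrt{\frac{\delta}{2d}},\qquad\sigma=\frac\rho{\sqrt M},\qquad\gamma=\frac{\eta\sigma}{\sqrt d}.$$
Moves have symmetric increments, so they form a martingale. To check (1), choose $i$ with $|\Delta_i|\ge\eta/\sqrt d$. Coordinate $i$ moves with probability at least $1/(5d\phi)$. If it moves, it contributes at least $2\gamma$ with probability at least $1/50$. The contribution of the other coordinates is conditionally independent and symmetric. Thus (1) holds with $q=1/(500d\phi)$.

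Let $\Lambda$ be the infinite measure on $\mathbb R^d$ with density $\prod_i\big(\psi_i(u_i)+\frac1{4d}\big)$. For each coordinate, its factor in this density times its probability of moving equals the constant $\frac1{4d}$. Since the Gaussian kernel is symmetric, moves are reversible with respect to $\Lambda$.

The law of $w$ is dominated by $\Lambda$. For each $m$, the algorithm's path law is therefore dominated by the path measure that starts with $w^m\sim\Lambda$ and moves backward. By reversibility, this equals the path measure that starts with $w^0\sim\Lambda$ and moves forward.

Let $Q=[-2,2]^d$. In the algorithm, Chebyshev's inequality gives $\Pr(w^0\notin Q)\le d\rho^2=\delta/2$. Also, $\Lambda(Q)=(1+1/d)^d\le e$. The forward process started from the normalized restriction of $\Lambda$ to $Q$ has $\mathrm E|w_i^M|\le3$, so (3) applies to it. The failure probability is therefore at most
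$$\frac\delta2+e\cdot\frac{8Bd}{q\gamma M}=\frac\delta2+\frac{4000e\,B\phi d^{5/2}}{\eta\rho\sqrt M}.$$
This is at most $\delta$ when $\sqrt M\ge8000\sqrt2\,e\,B\phi d^3/(\eta\delta^{3/2})$. $\square$

If local optimality can be checked, we can run the algorithm with $\delta=1/2,1/4,\dots$ until the check succeeds. The output is then always an exact local optimum. The bounds of Theorem 1, up to constant factors, become tail bounds on the number of steps.

## 4 Instantiations

We now apply the method to three kinds of problem.

### 4.1 Memoryless policies in POMDPs

Consider a finite POMDP with states $S$, observations $O$, actions $A$, horizon $T$ and an initial state distribution. The reward at time $t$ is
$$r_t(s_t,a_t)+w_t(o_t,a_t),$$
where $r_t\in[-1,1]$ is arbitrary and $w$ is random. Let $\Pi$ be any class of maps $O\to A$. A policy is a sequence $\pi=(\pi_0,\dots,\pi_{T-1})\in\Pi^T$, and $V(\pi)$ is its expected total reward.

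A *sweep* of iterated PSDP first sets $\mu_t$ to the state distribution of the incoming policy at time $t$. Then, for $t=T-1,\dots,0$, it replaces $\pi_t$ by a rule in $\Pi$ that maximizes the expected reward-to-go from $\mu_t$. It keeps the old rule in case of a tie.

When $\pi_t$ is updated, the earlier rules have not yet changed. The update therefore maximizes $V$ over $\pi_t$ with all other rules held fixed. In particular, $\pi$ is a fixed point exactly when no change of a single rule improves it.

A *thresholded sweep* accepts a replacement only if it gains at least $\gamma/2$.

**Proposition 1 (Fixed points of PSDP)** *Suppose that $w$ follows (S) or (D), and that under every $\pi\in\Pi^T$ each probability $\Pr(o_t=o)$ is either zero or at least $p$. With probability at least $1-\delta$, Algorithm 1 with thresholded sweeps returns an exact fixed point of iterated PSDP with margin $\gamma$. Both $1/\gamma$ and the number of sweeps are polynomial in $T,|O|,|A|,1/p,\phi,1/\delta$, and neither depends on $|S|$.*

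*The same conclusion holds, with failure probability $2\delta$, for a learner that has no model. It uses polynomially many episodes and calls to an exact cost-sensitive classifier for $\Pi$.*

The assumption on $p$ holds, for example, when a noisy sensor emits each observation with probability at least $p$ in every state.

**Proof.** Let the neighbors of $\pi$ be the policies that differ from it in one rule. Put
$$\Phi(\pi)_{t,o,a}=\Pr(o_t=o,\ a_t=a),$$
and let $f(\pi)$ be the expected total of the $r_t$. We may take $d=T|O||A|$ and $B=2T$.

If a change of $\pi_t$ affects only observations of probability zero, it gives an equivalent policy. Any other change moves some coordinate of $\Phi$ by at least $p$. So $\eta=p$.

A thresholded sweep either gains at least $\gamma/2$ or changes nothing. In the second case, no neighbor gains $\gamma$. It is thus a $\gamma$-step, and Theorem 1 applies.

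Now suppose that there is no model. The learner generates the offsets $w^j-w$ and adds them to the rewards it receives. (In (S) this needs no knowledge of $w$. In (D) the table $w$ is part of the input, because the moves depend on it.)

To update $\pi_t$, the learner runs the current policy with a uniformly random action at time $t$. It estimates
$$Q(o,a)=\mathrm E\big[\,|A|\cdot1\{o_t=o,a_t=a\}\cdot\text{total reward}\,\big].$$
Replacing $\pi_t$ by $\pi'$ gives value $\sum_oQ(o,\pi'(o))$, and maximizing the estimate of this sum is a cost-sensitive classification problem. The learner accepts the maximizer if its estimated gain is at least $3\gamma/4$. If all entries of $Q$ are accurate to $\gamma/(8|O|)$, this sweep has both properties of a $\gamma$-step.

By Markov's inequality, all weights on the path are at most $6dM/\delta$ in absolute value, except with probability $\delta/2$. On that event, Hoeffding's inequality shows that polynomially many episodes make all estimates accurate, except with probability $\delta/2$.

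For the analysis, replace every inaccurate sweep by an exact thresholded sweep. This defines a valid randomized $\gamma$-step, and its run agrees with the learner's except with probability $\delta$. $\square$

The margin also rules out saddle points. Suppose that $\Pi$ contains all maps and that every observation always has probability at least $p$. A stochastic non-stationary memoryless policy can be executed by drawing its table entries independently in advance. Let $\ell$ be the expected number of entries in which the draw differs from our output $\pi$. Exactly one entry differs with probability at least $\ell(1-\ell)$, and two or more differ with probability at most $\ell^2/2$.

If $R$ is the range of $V$, the stochastic policy therefore has value at most
$$V(\pi)-\gamma\ell(1-\ell)+R\ell^2/2.$$
This is less than $V(\pi)$ for $0<\ell\le\gamma/(\gamma+R)$. So $\pi$ is a strict local maximum among stochastic policies as well.

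In mazes like those of [3], a stationary perturbation suffices. If transitions and observations are deterministic and the initial state is uniform, expected visit counts are multiples of $1/|S|$. For rewards $w(s)$ that depend only on the state, Theorem 1 then applies with $f=0$, $d=|S|$, $B=T$ and $\eta=1/|S|$.

### 4.2 Cuts, tours and games

The same guarantee covers the standard local search problems.

**Proposition 2 (Combinatorial local search)** *In model (S) or (D), each of the following can be found with probability at least $1-\delta$ in time polynomial in the instance size, $\phi$ and $1/\delta$:*

1. *For fixed $k$, a cut of an arbitrary graph that cannot be improved by moving at most $k$ vertices. The random weights are those of the edges present in the graph.*
2. *For fixed $k$, a $k$-opt traveling salesman tour in a complete graph with random edge weights.*
3. *A pure Nash equilibrium of a network coordination game on an arbitrary graph, with any number of strategies. The random weights are the entries of the edge payoff matrices.*
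4. *A pure Nash equilibrium of a congestion game whose strategies are listed explicitly or are paths in an acyclic network. The random weights are the costs $c_e(\ell)$ of each resource $e$ at each load $\ell$.*

**Proof.** Take $f=0$ and the following features.

1. Use the indicators of the cut edges.
2. Use the negated indicators of the tour edges.
3. Use the indicators of the strategy pair played on each edge.
4. Use $-1\{\text{load of }e\ge\ell\}$, so that $F_w$ is the negative of Rosenthal's potential [17].

In both games, a unilateral deviation changes $F_w$ by the deviating player's gain. In all four cases we may take $B=\eta=1$. A best neighbor can be found in polynomial time for arbitrary real weights, by enumeration or by shortest paths in an acyclic graph. Theorem 1 applies. $\square$

For Max-Cut with $k=1$, polynomial smoothed bounds were known for restricted graphs, such as those of logarithmic degree [10] and complete graphs [2]. For general graphs on $n$ vertices, a quasi-polynomial bound [11] was improved to $\phi n^{O(\sqrt{\log n})}$ [7]. For $k=3$, some improving sequences have length $2^{\Omega(\sqrt n)}$ even after perturbation [16].

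For network coordination games, [5] gives a polynomial bound on complete graphs with a constant number of strategies. For congestion games, polynomial bounds were known for restricted classes [14] and for approximate equilibria [13].

Most of these earlier upper bounds control every improving sequence and allow bounded densities that are both arbitrary and unknown. Proposition 2 does neither. It removes the structural restrictions and finds an exact solution in polynomial time.

The dependence on $\phi$ cannot be reduced to a polynomial in $\log\phi$ unless all of PLS has randomized polynomial-time algorithms. Under an exponentially small perturbation of a rescaled integer Max-Cut instance, every local optimum is also a local optimum of the original instance, and finding one of those is PLS-complete [18].

### 4.3 Smooth policy classes

Now let the policy have a parameter $\theta\in\mathbb R^d$, and let $F_w(\theta)=f(\theta)+\langle w,\theta\rangle$. For example, $f$ may be the value of a stationary softmax policy minus a quadratic penalty.

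Standard methods find approximate second-order stationary points. Concluding that these are near local optima requires a quantitative strict-saddle assumption [12], and escaping higher-order saddles is NP-hard in general [1]. With a random linear term, Algorithm 1 needs no such assumption.

**Proposition 3 (Nondegenerate local maxima)** *Let $B,L\ge1$. Suppose that $\|\nabla^2f\|\le L$, that $\nabla^2f$ is $L$-Lipschitz, and that $f(\theta)\le f(0)+B-\|\theta\|^2/B$. Let $w$ follow (S). There is an $\alpha\ge1/\mathrm{poly}(B,d,\phi,1/\delta)$ such that $\mathrm{poly}(B,L,d,\phi,1/\delta)$ evaluations of $f$ and its first two derivatives suffice to find, with probability at least $1-\delta$, a point $\theta$ with*
$$\nabla^2f(\theta)\preceq-\alpha I,\qquad\|\nabla F_w(\theta)\|\le\frac{\alpha^2}{8L}. \tag{5}$$
*From this point, gradient ascent with step size $1/L$ converges to a strict local maximum of $F_w$, with contraction factor $1-\alpha/(2L)$.*

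**Proof.** Set
$$\rho=\frac\delta{2\phi d},\qquad\alpha=\frac{\delta\rho^2}{80Bd},\qquad M=\left\lceil\frac{13L^3\rho^2}{\alpha^5}\right\rceil,\qquad\sigma=\frac\rho{\sqrt M},\qquad r=\frac\sigma\alpha .$$
Then $\sigma^2\le\alpha^5/(13L^3)$, and hence $Lr\le\alpha$.

Run Algorithm 1 from $\theta_0=0$. At weights $w'$, let the step return the best of
$$\theta+\nabla F_{w'}(\theta)/L,\qquad\theta+ru,\qquad\theta-ru,$$
where $u$ is a unit eigenvector for the largest eigenvalue of $\nabla^2f(\theta)$. The first candidate gains at least $\|\nabla F_{w'}(\theta)\|^2/(2L)$, so all gains are nonnegative.

Consider the forward process. Its iterates are square integrable because the gradient is Lipschitz, so the identity in (2) still holds. The growth assumption gives
$$\mathrm E[D_M]\le B+\tfrac B4\,\mathrm E\|w^M\|^2\le4Bd.$$

Call time $j$ bad if (5) fails for $\theta_j$ and $w^j$. Write $g=\nabla F_{w^j}(\theta_j)$. After the next move the gradient is $g+\sigma Z$, where $Z$ is a standard Gaussian vector.

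If the gradient condition fails, the conditional expected gain is at least
$$\frac{\|g\|^2}{2L}\ge\frac{\alpha^4}{128L^3}\ge\frac{\sigma^2}{10\alpha}.$$
If the Hessian condition fails, Taylor's theorem along $\pm u$ shows that it is at least
$$r\,\mathrm E|\langle g+\sigma Z,u\rangle|-\frac{\alpha r^2}2-\frac{Lr^3}6\ \ge\ \Big(\sqrt{2/\pi}-\frac23\Big)\frac{\sigma^2}\alpha\ \ge\ \frac{\sigma^2}{10\alpha}.$$
The average probability of a bad time is therefore at most $40Bd\alpha/\rho^2=\delta/2$. By (4), reversal adds at most $\delta/2$.

Finally, assume (5). Then $F_w$ is $\alpha/2$-strongly concave on the ball of radius $\alpha/(2L)$ about $\theta$. Its maximizer $\theta^*$ on that ball satisfies
$$\|\theta^*-\theta\|\le2\|\nabla F_w(\theta)\|/\alpha\le\alpha/(4L),$$
so $\theta^*$ is an interior point. The ball of radius $\alpha/(4L)$ about $\theta^*$ contains $\theta$ and lies in the first ball. On it, $-LI\preceq\nabla^2f\preceq-\frac\alpha2I$, which gives the stated contraction. $\square$

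## 5 A Hard Example for Iterated PSDP

One might hope that perturbing the rewards already makes iterated PSDP fast. We show that it does not. In our example, the first sweeps measure the perturbation by binary search and cancel it. The remaining sweeps follow an exponentially long path.

The path is that of Horn, Goldberg and Deb [15]. Christ and Yannakakis [8] prove lower bounds robust to perturbation for policy iteration in fully observed MDPs.

**Theorem 2 (Lower bound)** *For every $n$ there is a POMDP with three actions, two observations, horizon $T=O(n^2)$, $O(n^4)$ states and rewards in $[-1,1]$, with the following properties. Under every policy, each observation has probability $\Omega(n^{-2})$ at every time. Let $\Pi$ contain all maps $O\to A$, and start iterated PSDP from the policy that always plays action $0$. For every perturbation of the rewards $r_t(s,a)$ by at most $1/(1200T)$, it takes at least $(2^n-1)/n$ sweeps to reach a fixed point.*

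The observation will be a function of the state. The theorem therefore covers independent weights $w_t(o,a)$ uniform on $[-\frac1{1200T},\frac1{1200T}]$, for which Proposition 1 gives a polynomial bound.

**Proof.** We use rewards in $[-12,12]$ and perturbations of size at most $1/(100T)$. Dividing by $12$ gives the statement.

*Variables and terms.* The actions are $-1,0,1$, and the observations are *read* and *idle*. We regard each entry $\pi_t(\textit{read})$ as a variable.

The initial state selects a *term* with probability proportional to its *mass*. A term is a deterministic automaton. It inspects a variable by emitting *read* at that variable's time, and it emits *idle* at other times. It pays its *payoff* as part of the last reward.

In idle states, the transition ignores the action and nonzero actions cost $1$. Hence $\pi_t(\textit{idle})$ remains $0$ throughout the run. Up to a positive factor, $V$ is then the mass-weighted sum of the payoffs. The perturbation changes each payoff by at most $0.01$, and this change depends only on the values that the term inspects. A sweep optimizes the variables one at a time, in reverse time order.

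Put $\lambda=1/100$ and $\beta_i=\frac1{10}(2/3)^i$. Choose $K=O(n)$ so that $2\beta_K\le\lambda^n/10$.

There are $2n$ *active* variables $b_1,c_1,\dots,b_n,c_n$, which occupy the last times in this order. Each active variable $v$ has its own block of *control* variables
$$l_1,z_1,\dots,l_{K+1},z_{K+1},$$
in this time order. Let $l_0=1$ be a constant, and let $E_i$ be the condition that $l_{i-1}\ne0$, $l_i=0$ and $z_i\ne0$. Each $v$ has the following terms.

| Term | Mass | Payoff | Inspects |
|---|---|---|---|
| Anchor | $1$ | $-1\{v=0\}$ | $v$ |
| Stage $i\le K+1$ | $1$ | $4\cdot1\{l_i=z_i\ne0\}-1\{l_i\ne0\}-1\{z_i\ne0\}+2\cdot1\{E_i,\ z_i=-v\}$ | $l_{i-1},l_i,z_i$; also $v$ if $E_i$ holds |
| Tuning $i\le K$ | $\beta_i$ | $z_iv/2$ | $z_i$; also $v$ if $z_i\ne0$ |
| Reset | $\lambda^n$ | $-v$ if $l_K\ne0$ and $l_{K+1}=0$; otherwise $0$ | $l_K,l_{K+1}$; also $v$ in the first case |

There are also $n$ *counter* terms. They treat an active variable as the bit $1$ if it equals $1$, and as the bit $0$ otherwise. Call the pair $b_ic_i$ *level $i$*. This level is *illegal* if it equals $01$, or if $i<n$, it equals $10$, and the later levels are not $11\,00\cdots00$.

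Counter term $i$ has mass $\lambda^i$. It first inspects the variable $l_{K+1}$ in the block of $b_1$. If that variable is zero, the term inspects nothing else and pays $0$. Otherwise it pays
$$(-1)^{c_1+\dots+c_{i-1}}(b_i+c_i)-10\cdot1\{\text{level }i\text{ is illegal}\}. \tag{6}$$
It inspects later levels only when level $i$ equals $10$.

There are $O(n^2)$ terms, each needing $O(1)$ states per time step, and their total mass is $O(n^2)$. At every time, some term of mass $1$ reads and some anchor is idle. This gives the stated size and observation probabilities.

*The control variables.* We claim that after sweep $i\le K+1$, each block has $l_j=z_j\ne0$ for $j\le i$ and $l_j=z_j=0$ for $j>i$. Moreover, $z_i$ is the negative of the value that $v$ receives in sweep $i$, and nonzero control variables never change again.

We argue by induction over the sweeps. Active variables are updated first. At that point no $E_j$ holds, so no stage term inspects them. Every variable is thus inspected by at most two terms of mass $1$ when it is updated.

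Apart from the unperturbed anchor and stage payoffs, changing one variable alters the objective by at most:

- $0.04$ through perturbations of the terms of mass $1$;
- $0.21$ through tuning terms;
- $0.03$ through a reset term;
- $0.15$ through counter terms.

These sum to less than $1/2$. So any advantage of $1$ in the anchor and stage payoffs decides the update. In particular, each active variable is set to $\pm1$.

Now follow sweep $i$ through a block. The pairs with $j>i$ come first and stay zero, because changing either variable costs $1$ and earns nothing. Next, the choices $z_i=-v,0,v$ have stage payoffs $1,0,-1$, so $z_i=-v$. Then the choices $l_i=z_i,0,-z_i$ have payoffs $2,1,-2$, so $l_i=z_i$.

A completed pair has payoff $2$, and changing one of its variables leaves at most $1$. In all these updates the next stage's payoff is unaffected, since its pair is either zero or completed. This proves the claim.

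*Canceling the perturbation.* Fix an active variable $v$. Let $h_i$ be the advantage of $v=1$ over $v=-1$ contributed by its anchor and tuning terms after sweep $i$. Initially $|h_0|\le0.02\le2\beta_1$.

In sweep $i\le K$, these are the only terms that inspect $v$, so the chosen value satisfies $vh_{i-1}\ge0$. Setting $z_i=-v$ gives
$$h_i=h_{i-1}-v\beta_i(1+e_i),\qquad|e_i|\le0.02 .$$
If $|h_{i-1}|\le2\beta_i$, it follows that $|h_i|\le1.02\beta_i\le2\beta_{i+1}$. By induction,
$$|h_K|\le1.02\beta_K\le\lambda^n/10 .$$
This contribution never changes again. In sweep $K+1$, the reset terms set every active variable to $-1$. From sweep $K+2$ onward, the reset terms are off and the counter terms are on.

*The long path.* Let $P_0$ consist of the empty string. Define the sequence
$$P_k=\big(00\,P_{k-1},\ \ 10\,y_{k-1},\ \ 11\,\mathrm{reverse}(P_{k-1})\big),$$
where $y_{k-1}$ is the last string of $P_{k-1}$. For $k\ge1$, the sequence starts at the zero string and ends at $y_k=11\,00\cdots00$. Induction on the first pair gives three facts:

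- $P_n$ has $2^{n+1}-1$ strings, which are exactly the strings with no illegal level.
- Two of these strings differ in one bit exactly when they are consecutive.
- A forward step that changes level $i$ increases the first summand of (6) by $1$.

Consider flipping a bit at level $i$ of a string on the path. If some earlier level equals $10$, let $k$ be the first such level. The flip makes level $k$ illegal, so the payoff of counter term $k$ falls by $10$.

Otherwise, let $k=i$. Then only level $i$ can become illegal. The payoff of term $k$ rises by $1$ if the new string is the successor on the path, and it falls by at least $1$ for every other flip.

In both cases, the counter terms before $k$ do not inspect the bit. The perturbation of term $k$, the later counter terms and the residual $h_K$ together contribute at most
$$0.02\lambda^k+14\sum_{j>k}\lambda^j+0.1\lambda^n<0.3\lambda^k .$$
So the only improving change is the next step along $P_n$. A sweep makes at most $2n$ such steps, and $2^{n+1}-2$ are needed to reach a fixed point. $\square$
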